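# The Sparsity Threshold for Discrete-to-Continuous Limits of Determinantal Point Processes on Random Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how sparse a latent position random graph can be if one wants to select vertices whose hidden positions behave like a continuous determinantal point process (DPP). Jaquard and Keriven showed that a logarithmic mean degree suffices. For positive kernels with constant expected degree and enough symmetry, we prove that there is a sharp threshold at a *bounded* mean degree. It is the degree at which the graph acquires linear relative entropy with respect to an Erdős–Rényi graph. Above it, a discrete DPP carried by rare vertices of large degree is weakly coherent with the continuous one. Below it, every sampler fails, because not even one hand-picked pair of vertices can be certified to be apart. We compute the threshold for a class of radial kernels on spheres that includes the standard Gaussian kernel.

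## 1. Introduction

A DPP with a continuous kernel keeps its points apart: its two-point correlation function vanishes on the diagonal. To imitate such a process by subsampling iid data $x_1,\dots,x_n$, one must therefore know something about the relative positions of the selected points.

Jaquard and Keriven [13] formalized this imitation under the name of *weak coherency*. They achieved it even when the $x_i$ are hidden and one only sees a graph with independent edges of probabilities $\alpha_n\mathcal W(x_i,x_j)$, provided that $\alpha_n\gtrsim\log n/n$. Their construction estimates the whole Gram matrix $[\mathcal W(x_i,x_j)]$.

This route is closed when the mean degree is bounded. A positive fraction of the vertices is then isolated, and the position of a typical vertex would remain uncertain even if all the others were revealed. However, a DPP sample contains few points, and nothing forces a sampler to use typical vertices. This leads to the following question.

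> *Can a continuous DPP be sampled through a graph of bounded mean degree and, if so, from which degree on?*

As a concrete example, take uniform points on the sphere $\mathbf S^2$ and $\mathcal W(x,y)=e^{-\|x-y\|^2/2}$. We show that weak coherency with $\mathrm{DPP}(\mathcal W,\mu)$ is achievable when the mean degree exceeds
$$(e^2-1)^2/4\approx10.2,$$
and impossible below this value. The same threshold governs the harmonic ensembles of the sphere.

### 1.1. Summary of our contributions and outline

Let $d$ be the mean degree. Let $d_*$ be the *detection threshold*, beyond which the relative entropy of the graph with respect to an Erdős–Rényi graph grows linearly in $n$. Let $\lambda_1$ be the largest non-trivial eigenvalue of $\mathcal W$, normalized as a Markov kernel.

**Theorem 1.1** (Sparsity threshold, informal). *Let $\mathcal W$ be a positive kernel with constant expected degree.*

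*i) If $d<d_*$, no point process computed from the graph, determinantal or not, is weakly coherent with $\mathrm{DPP}(\mathcal W,\mu)$, even if the model is known.*

*ii) If $d>d_*$ and the model has enough symmetry, a discrete DPP computed without knowing $\mathcal W$ is weakly coherent with it.*

*iii) For radial kernels on spheres whose eigenvalues decay fast enough, the transition occurs at $d_*=\lambda_1^{-2}$.*

**Outline.**

- Section 2 describes the model, and section 3 states the detailed results.
- Section 4 constructs the discrete DPP.
- Section 5 proves impossibility below $d_*$.
- Section 6 computes the threshold on spheres.

Technical lemmas are proved in the appendix.

### 1.2. Related work

**Sampling and estimation on graphs.** DPPs built from diffusion operators on graphs are studied in [12, 20]. To our knowledge, [13] is the only earlier work on weak coherency from Bernoulli edges. Least-squares estimators recover the Gram matrix as soon as the degree diverges [8, 15], so the difficulty lies at bounded degree.

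In that regime, the work closest to our positive result is that of Abbe, Li and Sly [1]. They estimate, up to relabelling, the part of the kernel carried by simple eigenvalues above the Kesten–Stigum bound $d\lambda^2>1$. We must output actual vertices, and our result extends down to $d_*$, which can lie strictly below that bound [2, 5].

**Detection and recovery.** Thresholds for sparse block models are studied in [5, 7, 10, 17], among many others, and detection for spherical kernels in growing dimension in [16]. The impossibility results for recovery that we know concern fixed vertices or averages over all vertices. They do not exclude a sampler that concentrates on a few exceptional ones. Theorem 3.2 holds for all pairs simultaneously.

**Borrowed tools.** Reading the label of a high-degree vertex from its neighbours appears in [18]. Propagating a few revealed labels is studied in [14], and our analysis of it is the classical Kesten–Stigum second-moment computation. We also use the blowing-up principle [4], concentration of the log-likelihood to compare planted and null models [3, 10], and conditioned and sub-Gaussian second moments [5, 19]. The inequality of section 6 is a familiar tool for mean-field phase transitions.

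### 1.3. Notations

The symbols $\mathbb P,\mathbb E$ refer to the positions, the graph and any auxiliary randomness. "Whp" means with probability tending to one. Constants $c,C>0$ do not depend on $n$ and may change from line to line. Inequalities are understood for large $n$. We write $|G|$ for the number of edges of $G$ and $\|\cdot\|_F$ for the Frobenius norm.

## 2. Background

### 2.1. Latent position random graphs

Let $\mathcal X$ be a compact metric space and $\mu$ a probability measure with full support.

**Assumption 2.1.** The kernel $\mathcal W:\mathcal X^2\to(0,1]$ is continuous, symmetric, positive semidefinite and non-constant. Neither $w_0=\mathcal W(x,x)$ nor $\bar w=\int\mathcal W(x,y)\,d\mu(y)$ depends on $x$.

Compared with [13], we add positivity and the constancy of $\bar w$. Put $w=\mathcal W/\bar w$ and $h=w-1$. Mercer's theorem gives the uniformly convergent expansion
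$$h(x,y)=\sum_j\lambda_j\phi_j(x)\phi_j(y)=\langle\psi(x),\psi(y)\rangle,\qquad \psi=(\sqrt{\lambda_j}\,\phi_j)_j .$$
Here $1\ge\lambda_1\ge\lambda_2\ge\dots>0$, and the $\phi_j$ are continuous, centred and orthonormal. The quantity $b=\|\psi(x)\|^2$ is constant, and $|h|\le b$.

Draw $x=(x_1,\dots,x_n)$ from $\mu^{\otimes n}$. Join each pair $\{i,j\}$ independently with probability
$$\alpha_n\mathcal W(x_i,x_j)=p\,w(x_i,x_j),\qquad p=d/n .$$
Call the graph $G$ and its adjacency matrix $A$.

### 2.2. Samplers and weak coherency

Our target is $\mathrm{DPP}(\mathcal K,\mu)$, where $\mathcal K=g\circ\mathcal W$ for a given continuous $g:[0,1]\to\mathbf R$. We assume that the integral operator of $\mathcal K$ has spectrum in $[0,1]$, so that the process exists, and has rank at least two. The choice $g(t)=t$ always qualifies, and is the one made in [13].

A *sampler* computes, from $G$ and independent randomness, a law $\mathcal P_n$ on subsets $\mathcal S\subseteq[n]$. Following [13], it is *weakly coherent* with $\mathrm{DPP}(\mathcal K,\mu)$ if, for every $r$ and every bounded measurable $\varphi:\mathcal X^r\to\mathbf R$,
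$$\sum_{i_1,\dots,i_r\text{ distinct}}\mathcal P_n(i_1,\dots,i_r\in\mathcal S)\,\varphi(x_{i_1},\dots,x_{i_r})\longrightarrow\int\varphi(z)\det[\mathcal K(z_i,z_j)]\,d\mu^{\otimes r}(z)\tag{2.1}$$
in probability.

A symmetric matrix $K_n$ with spectrum in $[0,n]$ defines the discrete process $\mathrm{DPP}(K_n,\mu_n)$, where $\mu_n$ is the empirical measure. Its inclusion probabilities are the principal minors of $K_n/n$.

### 2.3. The detection threshold

Let $\mathbb Q$ be the Erdős–Rényi law with parameter $p$. The likelihood ratios with respect to $\mathbb Q$ are
$$L(G|y)=\prod_{ij\in G}w(y_i,y_j)\prod_{ij\notin G}\frac{1-pw(y_i,y_j)}{1-p},\qquad L(G)=\int L(G|y)\,d\mu^{\otimes n}(y).$$
The posterior law of $x$ is $\nu_G=L(G|\cdot)\,\mu^{\otimes n}/L(G)$. Define
$$D_n(d)=\mathbb E\log L(G),\qquad d_*=\inf\Big\{d:\liminf_n D_n(d)/n>0\Big\}.$$
Deleting edges at random lowers $d$ in both models, so the relative entropy $D_n$ is non-decreasing in $d$.

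## 3. The sparsity threshold for weak coherency

A *symmetry* is a homeomorphism of $\mathcal X$ that preserves $\mu$ and $\mathcal W$. Let $\mathcal V\subseteq C(\mathcal X)$ be the closed span of the functions $h(\cdot,y)$. The model is *primitive* if, for each non-zero $f\in\mathcal V$, the functions $f\circ\gamma$ separate the points of $\mathcal X$ as $\gamma$ ranges over the symmetries. Examples are given in section 6.

**Theorem 3.1** (Detailed version of theorem 1.1). *Under assumption 2.1, we have $0<d_*\le\lambda_1^{-2}$, and the following holds.*

*i) If $d<d_*$, no sampler is weakly coherent with $\mathrm{DPP}(\mathcal K,\mu)$.*

*ii) Let $K_n$ be the kernel of section 4.2, computed from $G,\alpha_n,w_0,g$ and independent randomness. Then $\mathrm{DPP}(K_n,\mu_n)$ is weakly coherent with $\mathrm{DPP}(\mathcal K,\mu)$ if either*

- *(a) the eigenfunctions $\phi_j$ with $d\lambda_j^2>1$ separate the points of $\mathcal X$, or*
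- *(b) the model is primitive and $d>d_*$.*

Part i) follows from a statement about the posterior that does not involve DPPs.

**Theorem 3.2** (No pair can be located). *Let $d<d'<d_*$, and let $n\to\infty$ along a sequence on which $D_n(d')=o(n)$. There is $c_0>0$ such that whp, for all $u\ne v$ and all Borel sets $E\subseteq\mathcal X^2$,*
$$\mathbb P\big((x_u,x_v)\in E\mid G\big)\ \ge\ c_0\,\mu^{\otimes2}(E)-1/n .$$

Such a sequence exists by the definition of $d_*$.

The proofs use three lemmas, established in appendix A. Define the *overlap* of $x,y\in\mathcal X^n$ by
$$R(x,y)=\frac1{n^2}\sum_{i,j}h(x_i,x_j)h(y_i,y_j)=\Big\|\frac1n\sum_i\psi(x_i)\otimes\psi(y_i)\Big\|^2\in[0,b^2].$$

**Lemma 3.3** (Concentration). *Suppose that $F(x,G)$ changes by at most $1$ when one position is changed, or one edge is added or removed. Then*
$$\mathbb P(|F-\mathbb EF|\ge t)\le2\exp\big(-c\min(t^2/n,\,t)\big).$$
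*In particular, this bound holds for $\log L(G)$, with another constant.*

**Lemma 3.4** (Second moment). *Given $(x,G)$, draw $y$ from $\nu_G$. For every Borel set $\mathcal B\subseteq\mathcal X^n\times\mathcal X^n$,*
$$\mathbb E\big[L(G)\mathbf 1_{(x,y)\in\mathcal B}\big]\le\iint_{\mathcal B}\exp\Big(\frac{dnR}{2(1-p)}\Big)\,d\mu^{\otimes n}d\mu^{\otimes n}.$$

**Lemma 3.5** (Sprinkling). *Let $d<d'$, and suppose that $D_n(d')=o(n)$ along a sequence. For each $t>0$ there is $\eta>0$ such that, along this sequence and at degree $d$,*
$$\mathbb P\Big(\sum_{i,j}B_{ij}h(x_i,x_j)\ge tn^2\Big)\le e^{-\eta n}$$
*for every symmetric matrix $B\in[-1,1]^{n\times n}$ computed from $G$ and independent randomness.*

## 4. Determinantal sampling above the threshold

We first build a list of vertex labellings, some of which correlate with the positions. Averaging a labelling over the neighbours of a high-degree vertex turns this weak correlation into an accurate measurement. The edges between such vertices then tell us which labellings to use.

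### 4.1. A short list of labellings

The list $\mathcal L\subseteq[-1,1]^n$ is the union of two families. Neither depends on the model.

**First family.** Put $\delta=(\log n)^{-6}$ and $\ell=\lceil(\log\log n)^2\rceil$. Declare each vertex a *seed* independently with probability $\delta$. If there are more than $2\delta n$ seeds, the family is empty. Otherwise, for every assignment of signs $s_v$ to the seeds and every integer $0\le j\le n$, include the labelling
$$\sigma_u=\operatorname{clip}\Big(2^{-j}\sum_{v\text{ seed},\ \operatorname{dist}_G(u,v)=\ell}s_v\Big),$$
where clip denotes truncation to $[-1,1]$.

**Second family.** Consider triples $\theta=(q,\pi,\Omega)$, where $\pi$ is a probability vector on $[q]$ and $\Omega$ is a symmetric $q\times q$ matrix, both with positive rational entries. Enumerate them so that the $j$-th has $q\le j$. Each defines a law on $\zeta\in[q]^n$ by
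$$\nu^\theta_G(\zeta)\propto\prod_i\pi_{\zeta_i}\prod_{ij\in G}\Omega_{\zeta_i\zeta_j}\,\exp\Big(-\frac1n\sum_{i<j}\Omega_{\zeta_i\zeta_j}\Big).$$
For each of the first $n$ triples, and each graph $G'$ differing from $G$ in at most $n^{2/3}$ pairs, draw $n$ independent samples from $\nu^\theta_{G'}$. Include the indicator vectors of all their classes.

Counting both families gives
$$\log|\mathcal L|\le n/(\log n)^5.\tag{4.1}$$

To a labelling $\sigma$ we associate the function
$$F_\sigma(z)=\frac1n\sum_i\sigma_i\,h(z,x_i).$$

**Definition 4.1.** A function $f\in C(\mathcal X)$ is *reachable* if, for every $\varepsilon>0$, there is $t_{\max}$ such that whp some $\sigma\in\mathcal L$ and $t\in[0,t_{\max}]$ satisfy $\|tF_\sigma-f\|_\infty\le\varepsilon$.

The next two lemmas are proved in appendix B. Both allow the degree to be $d+o(1)$.

**Lemma 4.2.** *If $d\lambda_j^2>1$, then $\phi_j$ is reachable.*

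**Lemma 4.3.** *Let $d>d_*$. Every sequence of graph sizes has a subsequence along which, for some non-zero $f\in\mathcal V$, the function $f\circ\gamma$ is reachable for every symmetry $\gamma$.*

**Corollary 4.4.** *We have $d_*\le\lambda_1^{-2}$.*

*Proof.* Let $d\lambda_1^2>1$. By lemma 4.2, whp some $\sigma\in\mathcal L$ has $\|F_\sigma\|_\infty\ge c$. By Cauchy–Schwarz, it then satisfies
$$\frac1{n^2}\sum_{i,j}\sigma_i\sigma_jh(x_i,x_j)=\Big\|\frac1n\sum_i\sigma_i\psi(x_i)\Big\|^2\ge c^2/b .$$
A uniformly chosen element of $\mathcal L$ has this property with probability $e^{-o(n)}$, by (4.1). Lemma 3.5 with $B=\sigma\sigma^\top$ thus forces $\liminf D_n(d')/n>0$ for every $d'>d$. ∎

### 4.2. The kernel

Put $\Delta=\lceil\sqrt{\log\log n}\rceil$.

1. Set aside the last $\lfloor n/\log n\rfloor$ vertices as *probes*. The other $n_0$ vertices form the *core*. Build $\mathcal L$ from the graph induced on the core.
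2. Call a probe a *hub* if it has exactly $\Delta$ neighbours in the core. Let $H$ be the set of hubs and $N=|H|$. If $N=0$, output $K_n=0$.
3. For $u\in H$ and $\sigma\in\mathcal L$, compute
$$\widehat F_\sigma(u)=\frac1\Delta\sum_{i\in\text{core}}A_{ui}\sigma_i-\frac1{n_0}\sum_{i\in\text{core}}\sigma_i ,$$
rounded down to a multiple of $1/\Delta$.
4. Each tuple $(\sigma^1,\dots,\sigma^\Delta)\in\mathcal L^\Delta$ gives hub $u$ the *type* $(\widehat F_{\sigma^j}(u))_{j\le\Delta}$. A *candidate* is a symmetric $H\times H$ matrix with entries in $\{0,1/\Delta,\dots,1\}$ whose $(u,v)$ entry depends only on the types of $u$ and $v$, for some tuple.
5. Choose a candidate $\widehat M$ minimizing $\sum_{u<v}(M_{uv}-A_{uv}/\alpha_n)^2$.
6. Let $\widetilde K$ be the Frobenius projection of $[g(\widehat M_{uv})]$ onto the positive semidefinite matrices with constant diagonal $g(w_0)$.
7. Output the matrix that vanishes outside $H\times H$ and, on $H\times H$, equals
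$$K_n=\frac{n\,\widetilde K}{\max(N,\|\widetilde K\|_{\rm op})}.$$

The spectrum of $K_n$ lies in $[0,n]$, so $\mathrm{DPP}(K_n,\mu_n)$ always exists.

### 4.3. Weak coherency

**Proposition 4.5.** *If the functions reachable from the core separate points along a sequence, then $\mathrm{DPP}(K_n,\mu_n)$ satisfies (2.1) along that sequence.*

*Proof.* **Step 1: the law of the hubs.** Condition on the positions, the graph and the list of the core. Put $\omega(z)=n_0^{-1}\sum_{i\in\text{core}}w(z,x_i)$. Since $\mathbb E\|n_0^{-1}\sum_i\psi(x_i)\|^2=b/n_0$, we may assume that $\|\omega-1\|_\infty\le n^{-1/3}$.

The probes, together with their edges to the core, are conditionally iid. A probe at $z$ has a given $\Delta$-element set $J$ as its core neighbourhood with probability
$$(1+o(1))\,e^{-d}p^\Delta\prod_{i\in J}w(z,x_i),$$
uniformly in $z$ and $J$. Summing over $J$, it is a hub with probability $(1+o(1))e^{-d}d^\Delta/\Delta!=(\log n)^{-o(1)}$, uniformly in $z$. This has three consequences.

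- Whp, $N\ge n/(\log n)^{3/2}$.
- Given $H$, the hub positions are iid, with a density with respect to $\mu$ that tends uniformly to $1$.
- The core neighbours of a hub at $z$ are within $o(1)$ in total variation of $\Delta$ independent draws with probabilities $w(z,x_i)/(n_0\omega(z))$.

Under one such draw, $\sigma$ has mean $F_\sigma(z)+n_0^{-1}\sum_i\sigma_i+o(1)$ and variance at most $1$. Hence, for any $\sigma$ determined by the conditioning,
$$\frac1N\sum_{u\in H}\big|\widehat F_\sigma(u)-F_\sigma(x_u)\big|\to0\quad\text{in probability.}\tag{4.2}$$

**Step 2: a good candidate exists.** Write $\mathcal W_H$ and $\mathcal K_H$ for the Gram matrices of the hubs, and fix $\varepsilon\in(0,1)$. By compactness, there are reachable functions $f_1,\dots,f_k$ and $\eta>0$ such that
$$\max_j|f_j(z)-f_j(z')|\le4\eta\ \Longrightarrow\ \|\mathcal W(z,\cdot)-\mathcal W(z',\cdot)\|_\infty\le\varepsilon .$$
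Whp we can choose $\sigma^j\in\mathcal L$ and $t_j\le t_{\max}$ with $\|t_jF_{\sigma^j}-f_j\|_\infty\le\eta$. Complete these labellings to a $\Delta$-tuple by repetition.

By (4.2), all but $o_{\mathbb P}(N)$ hubs satisfy $|t_j\widehat F_{\sigma^j}(u)-f_j(x_u)|\le2\eta$ for every $j\le k$. If two such hubs have the same type, their rows of $\mathcal W$ differ by at most $\varepsilon$. Choosing one representative per type and rounding gives a candidate $M^*$ with $\|M^*-\mathcal W_H\|_F\le3\varepsilon N$ whp.

**Step 3: least squares finds one.** A tuple defines at most $(4\Delta+1)^\Delta\le\log n$ types. By (4.1), there are therefore at most $\exp(n/(\log n)^4)$ candidates.

Condition on everything except the edges inside $H$. This fixes the candidates. The variables $\xi_{uv}=A_{uv}/\alpha_n-\mathcal W(x_u,x_v)$ are independent and centred, and their absolute values and variances are at most $1/\alpha_n$. For each candidate $M$, Bernstein's inequality gives
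$$\mathbb P\Big(\Big|\sum_{u<v}M_{uv}\xi_{uv}\Big|>\varepsilon N^2\Big)\le2e^{-c\varepsilon^2\alpha_nN^2}\le2e^{-c\varepsilon^2n/(\log n)^3}.$$
Whp no candidate exceeds this deviation. Expanding the squares in the least-squares criterion then yields
$$\sum_{u<v}(\widehat M-\mathcal W_H)_{uv}^2\le\sum_{u<v}(M^*-\mathcal W_H)_{uv}^2+4\varepsilon N^2.$$
As $\varepsilon$ is arbitrary, $\|\widehat M-\mathcal W_H\|_F=o_{\mathbb P}(N)$.

**Step 4: from matrices to minors.** The function $g$ is uniformly continuous, and $\mathcal K_H$ belongs to the convex set onto which we project. Therefore $\|\widetilde K-\mathcal K_H\|_F=o_{\mathbb P}(N)$.

Write $\mathcal K(z,z')=\langle\chi(z),\chi(z')\rangle$. The matrix $\mathcal K_H/N$ has the same norm as $N^{-1}\sum_{u\in H}\chi(x_u)\otimes\chi(x_u)$. By step 1, this operator converges in probability, in Hilbert–Schmidt norm, to $\int\chi\otimes\chi\,d\mu$, whose norm is at most $1$. It follows that $K_n/n=(1+o_{\mathbb P}(1))\widetilde K/N$ on $H\times H$.

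The matrices $\widetilde K$ and $\mathcal K_H$ have equal diagonals, and entries bounded by $g(w_0)$. For every $r$-element set $I\subseteq H$, we thus have
$$|\det\widetilde K_I-\det(\mathcal K_H)_I|\le C_r\sum_{u\ne v\in I}|\widetilde K_{uv}-\mathcal K(x_u,x_v)| .$$
By Cauchy–Schwarz, the left side of (2.1) equals
$$N^{-r}\sum_{u_1,\dots,u_r\in H\text{ distinct}}\varphi(x_{u_1},\dots,x_{u_r})\det[\mathcal K(x_{u_i},x_{u_j})]+o_{\mathbb P}(1).$$
By step 1, this U-statistic has conditional variance $O(1/N)$, and its conditional mean tends to the right side of (2.1). ∎

*Proof of theorem 3.1, ii).* The core has degree $dn_0/n=d+o(1)$. In case (a), combine lemma 4.2 with proposition 4.5. In case (b), lemma 4.3 and primitivity show that every subsequence has a further subsequence along which (2.1) holds. This implies convergence in probability along the full sequence. ∎

## 5. Impossibility below the threshold

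Throughout this section, $d$, $d'$ and the sequence of sizes are as in theorem 3.2. We first bound the overlap, with a failure probability small enough to survive both a union bound over pairs and a polynomial change of measure.

### 5.1. Concentration of the overlap

**Proposition 5.1.** *We have $\mathbb E\,\nu_G^{\otimes2}(R>n^{-1/2})\le e^{-c\sqrt n}$.*

*Proof.* Let $y$ be as in lemma 3.4. Given $G$, the pair $(x,y)$ has law $\nu_G^{\otimes2}$, so we must bound $\mathbb P(R(x,y)>n^{-1/2})$.

We use Bousquet's inequality [9] in the following form. Let $Y$ be the norm of a sum of $n$ iid centred vectors in a separable Hilbert space, each of norm at most $b$ and with covariance operator of norm $v$. Then, for $s>0$,
$$\Pr(Y\ge EY+s)\le\exp\Big(-\frac{s^2}{2nv+4b\,EY+2bs/3}\Big).$$
Under $\mu^{\otimes n}\otimes\mu^{\otimes n}$, apply it to the vectors $\psi(x_i)\otimes\psi(y_i)$. Here $Y=n\sqrt R$, $v=\lambda_1^2$ and $EY\le b\sqrt n$.

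By corollary 4.4, we can pick $d<d_1<\lambda_1^{-2}$. For a small enough constant $t>0$, we obtain
$$(\mu^{\otimes n}\otimes\mu^{\otimes n})(R\ge r)\le e^{-d_1nr/2}\qquad\text{for all }r\in[n^{-1/2},t].$$
Cutting this range into intervals of length at most $1/n$ and applying lemma 3.4 gives
$$\mathbb E\big[L(G)\mathbf 1_{n^{-1/2}<R\le t}\big]\le e^{-2c\sqrt n}.$$
Since $\mathbb P(L\le a)\le a$ for every $a>0$, it follows that $\mathbb P(n^{-1/2}<R\le t)\le2e^{-c\sqrt n}$.

Finally, lemma 3.5 with $B_{ij}=h(y_i,y_j)/b$ gives $\mathbb P(R>t)\le e^{-\eta n}$. ∎

### 5.2. Proof of theorem 3.2

The idea is that, however large the degree of a vertex, only a bounded number of its neighbours carry appreciable information about its position.

Fix $u\ne v$. Let $G^-$ be the graph induced on the other vertices, and let $\nu^0$ be the law of $x\in\mathcal X^n$ given $G^-$. For $a=(a_u,a_v)\in\mathcal X^2$, put
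$$Z_{uv}(a)=\int\prod_{k\in\{u,v\}}\ \prod_{i\notin\{u,v\}:\,ki\in G}w(a_k,z_i)\ d\nu^0(z).$$
The pair $uv$ and the non-edges at $u$ and $v$ contribute to the likelihood ratio a factor lying between two positive constants. By Bayes' formula, the posterior density of $(x_u,x_v)$ with respect to $\mu^{\otimes2}$ is therefore at least
$$c\,Z_{uv}(a)\Big/\int Z_{uv}\,d\mu^{\otimes2}.\tag{5.1}$$
We claim that, for a constant $C_0$ and uniformly in $u,v,a$,
$$\mathbb P\big(Z_{uv}(a)\notin[1/C_0,C_0]\big)\le Cn^{-5}.\tag{5.2}$$

**Removing the pair.** Outside an event of probability $O(n^{-5})$, both $u$ and $v$ have degree at most $\log n$. In that case $\nu^0\le n^C\nu_G$, because $w$ is bounded above and below. By proposition 5.1 and Markov's inequality, the event
$$\mathcal G=\big\{(\nu^0)^{\otimes2}(R>n^{-1/2})\le e^{-n^{1/3}}\big\}$$
has probability $1-O(n^{-5})$. It depends only on $G^-$.

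**Restoring its edges.** Condition on $x$ and on $G^-$, with $\mathcal G$ holding. Examine the $2(n-2)$ pairs $(k,i)$ in a fixed order, stopping if more than $2\log n$ edges are found.

At each step, let $\nu'$ be the probability measure obtained by reweighting $\nu^0$ with the factors $w(a_k,z_i)$ of the edges already found. Put $m_i=\int\psi(z_i)\,d\nu'(z)$. Unless we stop early, $Z_{uv}(a)$ is the product, over the edges found, of the successive normalizing factors
$$\int w(a_k,z_i)\,d\nu'(z)=1+\langle\psi(a_k),m_i\rangle\in[\min w,\max w].\tag{5.3}$$

At every step we have $\nu'\le n^C\nu^0$. Jensen's inequality and $\mathcal G$ give
$$\Big\|\frac1n\sum_im_i\otimes m_i\Big\|^2\le\iint R\,d\nu'd\nu'\le2n^{-1/2}.$$
Taking the inner product with $\psi(a_k)\otimes\psi(a_k)$, we get
$$\sum_i\langle\psi(a_k),m_i\rangle^2\le Cn^{3/4}.$$

Call the pair $(k,i)$ *informative* if $|\langle\psi(a_k),m_i\rangle|>1/\log n$ just before it is examined. The measure $\nu'$ changes only when an edge is found. Hence at most $Cn^{3/4}(\log n)^3\le n^{4/5}$ informative pairs are examined in total.

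Given the past, each examined pair is an edge with probability at most $C/n$. The probability of finding 25 or more informative edges is thus at most $(Cn^{-1/5})^{25}=O(n^{-5})$. Otherwise, the product (5.3) has at most 24 informative factors, and at most $2\log n$ other factors, each within $1/\log n$ of $1$. This proves (5.2).

**All pairs at once.** Apply Fubini's theorem, Markov's inequality and a union bound to (5.2). Whp, for all $u\ne v$, the set where $Z_{uv}\notin[1/C_0,C_0]$ has $\mu^{\otimes2}$-measure at most $1/n$.

Whp the maximum degree is also $O(\log n/\log\log n)$, so that $Z_{uv}\le n^{o(1)}$ everywhere. Hence $\int Z_{uv}\,d\mu^{\otimes2}\le C_0+1$ for all pairs, and (5.1) gives the theorem. ∎

### 5.3. Proof of theorem 3.1, i)

Let $\rho_2(z,z')=\mathcal K(z,z)\mathcal K(z',z')-\mathcal K(z,z')^2$. Since $\mathcal K$ has rank at least two, $m=\int\rho_2\,d\mu^{\otimes2}$ is positive. Suppose that a sampler is weakly coherent, and put
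$$\Phi(E)=\sum_{u\ne v}\mathcal P_n(u,v\in\mathcal S)\,\mathbf 1_E(x_u,x_v).$$
Let $\mathcal A$ be the event that $\Phi(\mathcal X^2)\le2m$ and that the conclusion of theorem 3.2 holds. It has probability $1-o(1)$, and it depends only on $G$ and on the randomness of the sampler. Conditioning on these gives
$$\mathbb E[\mathbf 1_{\mathcal A}\Phi(E)]\ge\big(c_0\mu^{\otimes2}(E)-1/n\big)\,\mathbb E[\mathbf 1_{\mathcal A}\Phi(\mathcal X^2)].$$
By (2.1) and bounded convergence, every Borel set $E$ satisfies
$$\int_E\rho_2\,d\mu^{\otimes2}\ge c_0m\,\mu^{\otimes2}(E).$$
This fails for $E=\{\rho_2<c_0m/2\}$, which is open, contains the diagonal, and so has positive measure. ∎

**Remark 5.2** (Large degrees are necessary). For any $d$, two vertices of degree at most $k$ have a joint posterior density bounded below by a constant $c_k>0$. Apply the argument above to such pairs, with $E=\{\rho_2<\varepsilon\}$ and $\varepsilon\to0$. It shows that, for every weakly coherent sampler, the expected number of selected pairs of this kind tends to zero in probability.

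## 6. Explicit thresholds on spheres

### 6.1. A lower bound on the detection threshold

**Proposition 6.1.** *Suppose that $\int e^{\langle s,\psi\rangle}d\mu\le e^{\kappa\|s\|^2/2}$ for all finitely supported $s$. Then $D_n(d)=o(n)$ whenever $d\kappa\lambda_1<1$.*

Hoeffding's lemma always allows $\kappa=b$. Thus $d_*>0$, which completes the proof of theorem 3.1.

*Proof.* Fix $\varepsilon>0$. Truncate $\psi$ to its first $J$ coordinates $\psi'$, with $J$ large enough that the corresponding overlap satisfies $R\le R'+\varepsilon$. Choose $\lambda'>\lambda_1$ with $d\kappa\lambda'<1$. By the law of large numbers, $x$ belongs whp to
$$\mathcal T=\Big\{x:\ \frac1n\sum_i\psi'(x_i)\psi'(x_i)^\top\preceq\lambda'I\Big\}.$$
Fix $x\in\mathcal T$ and put $V=n^{-1/2}\sum_i\psi'(y_i)\psi'(x_i)^\top$, so that $\|V\|_F^2=nR'$. For every $J\times J$ matrix $S$,
$$\int e^{\langle S,V\rangle}d\mu^{\otimes n}(y)\le\exp\Big(\frac\kappa{2n}\sum_i\|S\psi'(x_i)\|^2\Big)\le e^{\kappa\lambda'\|S\|_F^2/2}.$$
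Average this over matrices $S$ with independent $\mathcal N(0,\tilde d)$ entries, where $\tilde d=d/(1-p)$. We obtain
$$\int e^{\tilde dnR'/2}\,d\mu^{\otimes n}(y)\le(1-\tilde d\kappa\lambda')^{-J^2/2}.$$
Lemma 3.4 now gives $\mathbb E[L\mathbf 1_{x\in\mathcal T}]\le Ce^{d\varepsilon n}$, so that $\log L\le2d\varepsilon n$ whp. By lemma 3.3, $D_n(d)\le2d\varepsilon n+O(\sqrt n)$. ∎

### 6.2. Radial kernels

Let $\mu$ be uniform on $\mathbf S^k$, $k\ge1$, and let $\mathcal W$ be a function of $\langle x,y\rangle$ satisfying assumption 2.1. Denote by $\Lambda_\ell$ the eigenvalue of $w$ on the spherical harmonics of degree $\ell$.

**Theorem 6.2.** *Suppose that*
$$\binom{\ell+k-1}{k}\Lambda_\ell\le\Lambda_1\qquad\text{for all }\ell\ge1.\tag{6.1}$$
*Then $d_*=\Lambda_1^{-2}$. Weak coherency with $\mathrm{DPP}(\mathcal K,\mu)$ is achieved by $\mathrm{DPP}(K_n,\mu_n)$ if $d>\Lambda_1^{-2}$. If $d<\Lambda_1^{-2}$, no sampler achieves it, even along a subsequence.*

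*Proof.* Beckner's inequality [6] concerns a real function $F=\sum_{\ell\ge1}Y_\ell$ expanded in spherical harmonics. It states that
$$\log\int e^F\,d\mu\le\frac12\sum_{\ell\ge1}\binom{\ell+k-1}{k}\|Y_\ell\|_{L^2(\mu)}^2.$$
The cases $k=1$ and $k=2$ are the Lebedev–Milin and Onofri inequalities.

Apply it to $F=\langle s,\psi\rangle$. By (6.1), proposition 6.1 holds with $\kappa=\Lambda_1=\lambda_1$. Hence $D_n(d')=o(n)$ along all integers for $d'<\Lambda_1^{-2}$, and corollary 4.4 gives $d_*=\Lambda_1^{-2}$. Section 5 then applies along any subsequence.

The harmonics of degree one separate points, so case (a) of theorem 3.1 covers $d>\Lambda_1^{-2}$. ∎

**Gaussian kernels.** Let $\mathcal W=e^{-\beta\|x-y\|^2/2}$. Then $\Lambda_\ell=I_{\ell+\nu}(\beta)/I_\nu(\beta)$, where $\nu=(k-1)/2$ and $I_\nu$ is the modified Bessel function. Comparing power series term by term gives $\Lambda_{\ell+1}/\Lambda_\ell\le\beta/(2\ell+k+1)$. For $\beta\le1$ this is at most $\ell/(\ell+k)$, which implies (6.1). Thus
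$$d_*=\big(I_\nu(\beta)/I_{\nu+1}(\beta)\big)^2\qquad(0<\beta\le1).$$
For $k=2$ and $\beta=1$, we have $\Lambda_1=2/(e^2-1)$, which gives the value announced in the introduction.

**Dot product kernels.** For $\mathcal W=(1+a\langle x,y\rangle)/2$ with $0<a<1$, the threshold is $(k+1)^2/a^2$.

**Harmonic ensembles.** In both examples, $\mathcal W$ is strictly increasing in $\langle x,y\rangle$. Every continuous radial kernel is therefore of the form $g\circ\mathcal W$. This includes the projection onto the harmonics of degree at most $\ell$, for any fixed $\ell\ge1$.

### 6.3. Primitive models

Theorem 3.1 identifies the sampling threshold with $d_*$ in the following cases, with no condition on eigenvalue decay.

- **Symmetric block models**, where $\mathcal W$ takes one value on the diagonal of $[q]^2$ and a smaller one off it, and $\mu$ is uniform. The permutations of a non-constant function separate points.
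- **Radial kernels on $\mathbf S^k$, $k\ge2$, with $h$ odd** in $\langle x,y\rangle$.
- **All radial kernels on real projective spaces** of dimension at least two.

For the last two cases, let $f$ be non-constant on $\mathbf S^k$, and suppose that no $f\circ\gamma$ with $\gamma$ orthogonal separates two given distinct points. Then $f$ takes equal values on every pair at the same angle. If this angle is less than $\pi$, any two points are joined by a chain of such steps, and $f$ would be constant. So the two points are antipodal and $f$ is even.

## 7. Discussion and perspectives

For primitive models, two very different tasks have the same threshold. Once a geometry can be detected, vertices can be selected so as to reproduce all the correlation functions of a continuous DPP. Before that, repulsion cannot be enforced on even one pair. Several questions remain open.

**Running time and rates.** Our construction uses exhaustive search, and we claim neither a polynomial running time nor a rate. Non-backtracking spectral methods [1, 7] are natural substitutes for the list in case (a). Below the Kesten–Stigum bound, recovery is conjectured to be computationally hard [11].

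**Other models.** We do not treat the critical value $d=d_*$. Without primitivity or (6.1), our necessary and sufficient conditions need not meet. When the expected degree varies with the position, high-degree vertices concentrate where it is largest, and a different selection rule would be needed.

## Appendix A. Missing proofs from section 3

### A.1. Proof of lemma 3.3

Given $x$, expose the pairs $e$ one at a time, and let $p_e\le C/n$ be their edge probabilities. The Doob martingale of $F$ has increments $\theta_e(A_e-p_e)$, where $\theta_e$ is predictable and $|\theta_e|\le1$. For $|s|\le1$, it follows that
$$\mathbb E\big[e^{s(F-\mathbb E[F|x])}\mid x\big]\le e^{s^2\sum_ep_e}\le e^{Cs^2n}.$$
Coupling the edges at one vertex shows that $\mathbb E[F|x]$ changes by at most $C$ when one position changes. The bounded differences inequality gives the same moment bound for $\mathbb E[F|x]-\mathbb EF$. Chernoff's bound then yields the first claim.

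Adding an edge multiplies $L(G|y)$ by $w(1-p)/(1-pw)$, which is bounded above and below. The first claim therefore applies to a constant multiple of $\log L$. ∎

### A.2. Proof of lemma 3.4

The left side equals $\iint_{\mathcal B}\mathbb E_{\mathbb Q}[L(G|x)L(G|y)]\,d\mu^{\otimes n}d\mu^{\otimes n}$. By independence of the edges under $\mathbb Q$, the integrand is
$$\prod_{i<j}\Big(1+\frac p{1-p}\,h(x_i,x_j)h(y_i,y_j)\Big).$$
Use $1+t\le e^t$, and note that the diagonal terms of $R$ are non-negative. ∎

### A.3. Proof of lemma 3.5

Draw $G'$ at degree $d'$, with likelihood ratio $L'$. Keep each edge with probability $d/d'$ to obtain $G$, and compute $B$ from $G$. Put $p'=d'/n$, $q=(p'-p)/(1-p)$, $\tau=(d'-d)t/4$, and
$$T=\sum_{i<j,\ ij\notin G}B_{ij}\,(\mathbf 1_{ij\in G'}-q).$$
In the Erdős–Rényi model, these indicators are independent with mean $q$, given $(G,B)$. Bernstein's inequality gives $\mathbb Q(T\ge\tau n)\le e^{-2an}$, for some $a>0$ that does not depend on $B$. By a change of measure,
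$$\mathbb P(T\ge\tau n)\le e^{-an}+\mathbb P(\log L'>an)\le e^{-cn},$$
where the last step uses lemma 3.3 and $D_n(d')=o(n)$.

In the latent model, given $(x,G,B)$, the indicators are independent with means
$$\frac{(p'-p)\,w(x_i,x_j)}{1-pw(x_i,x_j)}=q+\frac{d'-d}n\,h(x_i,x_j)+O(n^{-2}).$$
Let $\mathcal E$ be the event in the lemma. On $\mathcal E\cap\{|G|\le n^{3/2}\}$, the conditional mean of $T$ is at least $2\tau n-O(\sqrt n)$, and its conditional variance is $O(n)$. Chebyshev's inequality gives
$$\mathbb P(\mathcal E)\le2\,\mathbb P(T\ge\tau n)+\mathbb P(|G|>n^{3/2}).$$
The last term is also exponentially small, by lemma 3.3. ∎

## Appendix B. Missing proofs from section 4

### B.1. Proof of lemma 4.2

In this proof, $d$ stands for the exact value of $np$. Let $\lambda=\lambda_j$ and $\phi=\phi_j/\|\phi_j\|_\infty$. All sign assignments appear in the list, so we may analyse independent random signs $s_v$ with means $\phi(x_v)$. Put
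$$Y_u=\frac1{\delta(d\lambda)^\ell}\sum_{v\text{ seed},\ \operatorname{dist}_G(u,v)=\ell}s_v .$$

**Coupling with trees.** Explore the depth-$\ell$ neighbourhoods of two fixed vertices breadth first. Whp they contain $n^{o(1)}$ vertices. After $k$ vertices have been discovered, the undiscovered positions are iid with density $1+O(k/n)$. The children of a vertex at $z$ are then within $O(k/n)$ in total variation of a Poisson process with intensity $d\,w(z,\cdot)\mu$, and a collision with a discovered vertex has probability $O(k/n)$.

The two neighbourhoods, with their positions, seeds and signs, are therefore within $o(1)$ of two independent copies of the corresponding branching process.

**Moments on the tree.** For the branching process, $E[Y\mid\text{root at }z]=\phi(z)$. Sorting pairs of distinct seeds by the depth $k$ of their last common ancestor gives
$$EY^2=\frac{\delta d^\ell+\delta^2\|\phi\|_{L^2(\mu)}^2\sum_{k<\ell}d^k(d\lambda)^{2(\ell-k)}}{\delta^2(d\lambda)^{2\ell}}\le\frac1{\delta(d\lambda^2)^\ell}+\sum_{k\ge0}(d\lambda^2)^{-k}\le C,$$
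because $\delta(d\lambda^2)^\ell\to\infty$.

**Truncation.** Choose $t\in[t_{\max}/2,t_{\max}]$ such that $t\delta(d\lambda)^\ell$ is a power of two. This power tends to infinity and is $n^{o(1)}$, so $\sigma_u=\operatorname{clip}(Y_u/t)$ belongs to $\mathcal L$ whp. On the tree,
$$E|t\operatorname{clip}(Y/t)-Y|\le EY^2/t\le C/t_{\max}.$$
The vectors $t\sigma_u\psi(x_u)$ are bounded, exchangeable and asymptotically pairwise independent. Their average is thus within $C/t_{\max}+o_{\mathbb P}(1)$ of $\int\phi\,\psi\,d\mu$. Taking inner products with $\psi(z)$ gives
$$\|tF_\sigma-\lambda\phi\|_\infty\le C/t_{\max}+o_{\mathbb P}(1).$$
So $\lambda\phi$ is reachable, and hence so is its positive multiple $\phi_j$. ∎

### B.2. Proof of lemma 4.3

**Posterior samples correlate with the truth.** By monotonicity of $D_n$ and lemma 3.3, there is $a>0$ such that $L(G)\ge e^{3an}$ whp. Put $t=a/d$. Lemma 3.4 gives $\mathbb E[L(G)\,\nu_G(R(x,\cdot)\le t)]\le e^{an}$. By Markov's inequality, whp
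$$\nu_G\big(R(x,\cdot)\le t\big)\le e^{-an}.\tag{B.1}$$

**A rational block model suffices.** Fix a small $\eta>0$. Up to a null set, partition $\mathcal X$ into cells $\mathcal X_1,\dots,\mathcal X_q$ of positive measure such that $w$ varies by at most $\eta$ on each product of cells. Choose a rational triple $\theta$ with
$$|\log(\pi_k/\mu(\mathcal X_k))|\le\eta,\qquad|\Omega_{kl}/d-w|\le2\eta\ \text{ on }\mathcal X_k\times\mathcal X_l .$$
Compare the weights factor by factor, using $\log(1-pw)=-pw+O(n^{-2})$. The law of the cell labels under $\nu_G$ and the law $\nu_G^\theta$ have a ratio between $e^{-C\eta(n+|G|)}$ and $e^{C\eta(n+|G|)}$, with $C$ independent of $\eta$. Moreover, $|G|\le dn$ whp.

For $\eta$ small, (B.1) therefore shows that whp a sample $\zeta\sim\nu_G^\theta$ is the vector of cell labels of some $y$ with $R(x,y)>t$. Let $\sigma^1,\dots,\sigma^q$ be the indicators of its classes. Replacing $h(y_i,y_j)$ by $\Omega_{\zeta_i\zeta_j}/d-1$ in $R$ gives
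$$t<C\sum_{l\le q}\|F_{\sigma^l}\|_\infty+2b\eta .$$
Take $\eta<t/(4b)$, and let $\sigma$ be the indicator of a uniformly chosen class. For some constant $t'>0$, we have $\|F_\sigma\|_\infty\ge t'$ with probability at least $1/q-o(1)$.

**Choosing $f$.** All the functions $F_\sigma$ lie in the closed convex hull of $\{\pm h(\cdot,y)\}$, which is a compact subset of $\mathcal V$ by the Arzelà–Ascoli theorem. Pass to a subsequence along which the law of $F_\sigma$ converges. The support of the limit contains some $f\ne0$.

For a symmetry $\gamma$, the triples $(x,G,\sigma)$ and $(\gamma^{-1}x,G,\sigma)$ have the same law. Hence $F_\sigma$ and $F_\sigma\circ\gamma$ have the same law. For each $\varepsilon>0$, there is thus $\kappa>0$ such that, along the subsequence,
$$\mathbb P\big(\|F_\sigma-f\circ\gamma\|_\infty<\varepsilon\big)\ge3\kappa .\tag{B.2}$$

**From positive to high probability.** Consider the pairs $(x,G)$ given which the event in (B.2) has probability at least $\kappa$. They form a set of probability at least $2\kappa$. Let $\mathcal E$ be a compact subset of it with probability at least $\kappa$.

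Apply lemma 3.3 to the least number of changes of positions and edges needed to reach $\mathcal E$. This number vanishes with probability at least $\kappa$, so its mean is $O(\sqrt n)$. Whp, there is therefore $(x',G')\in\mathcal E$ within $n^{2/3}$ changes of $(x,G)$.

The list contains the classes of $n$ independent samples from $\nu^\theta_{G'}$. With probability at least $1-(1-\kappa)^n$, one of these classes satisfies $\|F_\sigma-f\circ\gamma\|_\infty<\varepsilon$ when $F_\sigma$ is computed with the positions $x'$. Replacing $x'$ by $x$ changes $F_\sigma$ by at most $2bn^{-1/3}$. Hence $f\circ\gamma$ is reachable. ∎
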